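\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\mZ{\mathbb{Z}}
\def\mE{\mathbb{E}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\msum{\sum\nolimits^{*}}

\begin{document}
\title{Push-sum with rare transmission failures on rings:\\ a sharp lower bound on the error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When messages can be lost, the \emph{push-sum} algorithm converges to a randomly weighted average of its inputs. Gerencs\'er and Hendrickx bounded the resulting expected quadratic error $R$ for two nodes, and saw in simulations that $R/n$ hardly depends on $n$ on long cycles. We prove that on the cycle, directed or not, $R=(1+o(1))\,pn/12$ as the failure probability $p$ tends to $0$ and the number of nodes $n$ tends to infinity, with no relation assumed between the two. We also find the constant for every fixed transmitted fraction and every fixed translation invariant communication rule on a ring of fixed width. In the same limit, push-sum on the cycle becomes less accurate than asymmetric randomized gossip when $pn$ passes $12$.
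\end{abstract}

\section{Introduction}

Averaging numbers held at the nodes of a network is a basic step in distributed estimation and optimization. If communication is one-way and asynchronous, the simplest method lets the receiver of a message move its value towards that of the sender. This is the asymmetric randomized gossip algorithm (ARGA) \cite{FZ}. It reaches agreement on a random value. On balanced networks the mean square error of this value is of order at most $1/n$ for $n$ nodes, so large networks are accurate \cite{FH}.

The \emph{push-sum algorithm} \cite{KDG} stores a weight next to each value and computes the exact average, provided that all messages arrive. Lost messages can be compensated if the nodes keep a record for each of their links \cite{VHD}. Gerencs\'er and Hendrickx \cite{GH} asked what happens without such a correction, when each message is lost with probability $p$. They proved convergence and introduced an error measure $R$, which is $n$ times the mean square error for independent inputs with a common mean and unit variance. For two nodes they gave lower and upper bounds on $R$, asymptotic to $p/18$ and $79p/75$ as $p\to0$. Quantitative bounds for larger networks were left open. Their simulations singled out the cycle, where $R/n$ appeared to be independent of $n$. Later work on lossy ratio consensus, such as \cite{GG,GS}, concerns the speed of convergence. We know of no published estimate of $R$ on long cycles.

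Related questions have been studied in probability theory. On the infinite line, the weights of push-sum form a linear particle system of the type treated by Nagahata and Yoshida \cite{NY}. They show that the total mass decays exponentially faster than its mean and that the mass localizes, without sharp constants. Sharp constants are known for two other models. For the stochastic heat equation on a circle of length $L$, the logarithmic growth rate is $-\frac1{2L}-\frac1{24}$ \cite{BD,GK}. For the directed polymer on the line, Nakashima \cite{Nak} obtained the leading term of the free energy at high temperature by comparison with that equation.

Here we determine the error on rings when failures are rare. Theorem~\ref{thm:error} gives a lower bound and a matching upper bound, which on the cycle read
\[
R=\frac{pn}{12}\Big(1+O\big((p+1/n)^\beta\big)\Big)
\]
for some $\beta>0$. Thus an upper bound of order $p$, as known for two nodes, cannot be extended to cycles without a factor $n$, and $1/12$ is the best possible constant. The formula holds whatever the size of $pn$, although a first order expansion in $p$ only explains it when $pn$ is small. Theorem~\ref{thm:decay} gives the decay rate of the weights. Corollary~\ref{cor:arga} locates the failure probability at which ARGA becomes the more accurate method.

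The main step is to evaluate the decay rate with the test function $\mE\log\sum_iw_ie^{B_i}$, where $B$ is an auxiliary Gaussian field. Averaging a logarithm against the stationary law of the transposed process is a known device for random matrix products \cite{BQ}. For the stochastic heat equation that law is the exponential of a Brownian bridge, see \cite{GK}. For push-sum it is not known. We show that the Gaussian substitute is accurate enough, by a direct computation that needs no scaling limit. We also use two ideas from \cite{CH,NY}: relating the decay rate to a sum of squares, and testing with the quadratic form of a Green function.

Section~\ref{sec:model} defines the model and Section~\ref{sec:results} states the results. Section~\ref{sec:invariance} develops the invariance relations that link the error to the decay rate. This rate is computed in Section~\ref{sec:decay}, and the error bounds follow in Section~\ref{sec:error}. Section~\ref{sec:conclusions} lists open questions.

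\section{The push-sum algorithm on a ring}
\label{sec:model}

\begin{definition}
Fix an integer $m\ge1$ and a finitely supported probability distribution $\kappa$ on $(\mZ\times\mZ_m)\setminus\{0\}$ whose support generates the group $\mZ\times\mZ_m$. The \emph{ring} of length $\ell$ and width $m$ has node set $\mZ_\ell\times\mZ_m$, hence $n=\ell m$ nodes. It has an edge from $i$ to $i+k$ whenever $\kappa_k>0$. We take $\ell$ large enough that there are no loops. Writing $k=(k_1,k_2)$, we set
\[
v=m^2\sum_k\kappa_kk_1^2 .
\]
\end{definition}

The directed and the undirected cycle both have $m=1$ and $v=1$. The toroidal grid of width $m\ge3$, with its four directions equally likely, has $v=m^2/2$.

\begin{definition}
Let $\alpha,p\in(0,1)$ and $q=1-p$. In the \emph{push-sum algorithm with transmission failures}, each step uses a uniform node $i$, a displacement $k$ with law $\kappa$, and a variable $\chi$ equal to $1$ with probability $q$ and to $0$ otherwise. All these choices are independent. The vector of values $x(t)$ and the vector of weights $w(t)$ are both multiplied by
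\[
A=\mathrm{Id}-\alpha\,e_ie_i^\top+\alpha\chi\,e_{i+k}e_i^\top .
\]
The initial values $x(0)$ are the inputs, and $w(0)=\one$.
\end{definition}

So node $i$ gives up a fraction $\alpha$ of its value and weight, and node $i+k$ receives them unless the message is lost. The standard choice is $\alpha=1/2$.

Let $M_t=A_t\cdots A_1$ be the product of the first $t$ matrices. We use the following convergence result, valid on every strongly connected network: \emph{almost surely, all rows of $M_t$, normalized to have sum one, converge to the same random probability vector $\tau$.} It is proved in \cite{GH} for $\alpha=1/2$ and in \cite[Theorem 22]{GG} in general. Consequently every ratio $x_i(t)/w_i(t)$ tends to $\sum_j\tau_jx_j(0)$. The error measure of \cite{GH} is
\begin{equation}\label{eq:R}
R=n\,\mE\sum_i\Big(\tau_i-\frac1n\Big)^2=n\,\mE\sum_i\tau_i^2-1 .
\end{equation}

\section{Results}
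\label{sec:results}

From now on $\alpha$, $m$ and $\kappa$ are fixed. All constants, including those implied by $O(\cdot)$ and $\lesssim$, depend only on these three. We put
\[
\eps=\frac{\alpha p}{1-\alpha},\qquad \delta=p+\frac1n .
\]
Note that $\eps=p$ for the standard algorithm.

\subsection{Error bounds and decay of the weights}

\begin{theorem}\label{thm:error}
There are constants $\beta,\delta_0,C>0$ such that, whenever $\delta\le\delta_0$,
\[
(1-C\delta^\beta)\,\frac{\eps n}{12v}\;\le\;R\;\le\;(1+C\delta^\beta)\,\frac{\eps n}{12v}.
\]
\end{theorem}

For $\alpha=1/2$ the main term is $pn/12$ on the cycle, and $p\ell/(6m)$ on the toroidal grid of fixed width $m\ge3$. For a fixed small $p$, all limit points of $R/n$ on long cycles equal $\frac p{12}(1+O(p^\beta))$. This accounts for the numerical observation of \cite{GH} at small $p$.

To interpret the result, suppose that the inputs are independent unbiased measurements of one quantity, with equal variances. By \eqref{eq:R}, the final value is as accurate as the exact average of $n/(1+R)$ of them. On the cycle with $\alpha=1/2$ this number is asymptotic to $(1/n+p/12)^{-1}$. However long the cycle is, it is worth at most about $12/p$ measurements.

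The proof goes through the decay rate of the total weight per $n$ steps,
\[
\lambda=\lim_{t\to\infty}\frac nt\,\mE\log\sum_iw_i(t).
\]
The limit exists by Lemma~\ref{lm:invariance} below.

\begin{theorem}\label{thm:decay}
For $\delta$ small enough,
\[
\lambda=-\alpha p-\frac{\alpha\eps}{2}\Big(\frac1n+\frac{\eps}{12v}\Big)\big(1+O(\delta^{1/3})\big).
\]
\end{theorem}

\subsection{Comparison with ARGA}

In ARGA, a delivered message from $i$ to $j$ replaces $x_j$ by $(1-\alpha)x_j+\alpha x_i$, and a lost message has no effect. Its final value is also a random convex combination of the inputs \cite{FZ}. Define $R_{\mathrm{ARGA}}$ from its coefficients as in \eqref{eq:R}.

\begin{corollary}\label{cor:arga}
On the same ring, with the same $\alpha$ and for $\delta$ small enough,
\[
\frac{R}{R_{\mathrm{ARGA}}}=\frac{pn}{12v}\big(1+O(\delta^\beta)\big).
\]
\end{corollary}

The simulations of \cite{GH} on five fully connected nodes favor push-sum except at very high failure rates. On a long cycle, its advantage in accuracy is already lost at $p\approx12/n$, for every fixed $\alpha$. The corollary compares final errors only, whereas those simulations compare speeds at equal error.

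\section{The invariance relations}
\label{sec:invariance}

In all proofs $\delta$ is below a sufficiently small constant, and in particular $q\ge1/2$. For a nonnegative vector $u$ indexed by the nodes, let
\[
S_j(u)=\sum_iu_i^j,\qquad D(u)=\sum_{i,k}\kappa_k(u_{i+k}-u_i)^2 .
\]

\subsection{The forward and the backward chain}

For a function $F$ on nonzero nonnegative vectors, define
\[
\cF F(w)=n\,\mE[F(Aw)-F(w)],\qquad \cB F(u)=n\,\mE[F(A^\top u)-F(u)].
\]
The first identity of the next lemma is the invariance relation of \cite{GH}.

\begin{lemma}\label{lm:invariance}
The limit $\lambda$ exists. There is a random probability vector $W$ such that the following hold.
\begin{enumerate}
\item[(a)] If $F$ is continuous and scale invariant, then $\mE\,\cB F(\tau)=0$ and $\mE\,\cF F(W)=0$.
\item[(b)] If $\Phi-\log S_1$ is continuous and scale invariant, then $\lambda=\mE\,\cB\Phi(\tau)=\mE\,\cF\Phi(W)$.
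\end{enumerate}
\end{lemma}

\begin{proof}
The vector $M_{t+1}^\top\one$ has the law of $A^\top M_t^\top\one$ with an independent $A$. After normalization, $M_t^\top\one$ is a convex combination of the normalized rows of $M_t$, so it tends to $\tau$. Bounded convergence gives $\mE\,\cB F(\tau)=0$. For $a_t=\mE\log(\one^\top M_t\one)$ it also gives $n(a_{t+1}-a_t)\to\mE\,\cB(\log S_1)(\tau)$. Hence $\lambda$ exists and equals this limit.

Let the law of $W$ be a weak limit point of the Ces\`aro averages of the laws of $w(t)/S_1(w(t))$ on the closed simplex. The functions $\cF F$ and $\cF(\log S_1)$ are continuous and scale invariant. Telescoping therefore gives $\mE\,\cF F(W)=0$ and $\mE\,\cF(\log S_1)(W)=\lambda$. Part (b) follows by applying (a) to $\Phi-\log S_1$.
\end{proof}

\subsection{Two facts about the ring}

The first fact is a standard inequality of Nash type.

\begin{lemma}\label{lm:nash}
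For $u\ge0$ we have $\|u\|_\infty\lesssim S_1(u)/n+\big(S_1(u)D(u)\big)^{1/3}$.
\end{lemma}

\begin{proof}
Let $D_1=\sum_i(u_{i+(1,0)}-u_i)^2$. Since $(1,0)$ is an integer combination of the support of $\kappa$, we have $D_1\lesssim D$. Also $D_1\le2S_1^2$. Among $L\le\ell$ consecutive nodes of a row, starting at a maximum of $u$, one has value at most $S_1/L$. Thus $\|u\|_\infty\le S_1/L+\sqrt{LD_1}$. Take $L=\min(\ell,\lceil(S_1^2/D_1)^{1/3}\rceil)$, or $L=\ell$ if $D_1=0$.
\end{proof}

The second fact concerns the Green function. Let $f$ be the odd function on $\mZ_\ell$ given by $f(0)=0$ and $f(a)=a/\ell-1/2$ for $0<a<\ell$. For a node $x$ we write $f(x)=f(x_1)$.

\begin{lemma}\label{lm:green}
There is an even function $G$ on the ring, with sum zero and with a positive semidefinite matrix $(G(x-y))_{x,y}$, such that
\begin{gather}
\sum_k\kappa_k\big(2G(x)-G(x+k)-G(x-k)\big)=1_{\{x=0\}}-\frac1n,\label{eq:green}\\
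\|G\|_\infty=G(0)=\frac n{12v}+O(1).\label{eq:G0}
\end{gather}
Moreover, for $k$ in the support of $\kappa$,
\begin{equation}\label{eq:saw}
G(x-k)-G(x)=-\frac{mk_1}{v}f(x)+r_k(x),\qquad \sum_xr_k(x)^2\lesssim1 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\sigma(\zeta)=2\sum_k\kappa_k(1-\cos(k\cdot\zeta))$ and
\[
G(x)=\frac1n\sum_{\zeta\ne0}\frac{\cos(x\cdot\zeta)}{\sigma(\zeta)},
\]
where $\zeta$ runs over $\frac{2\pi}{\ell}\mZ_\ell\times\frac{2\pi}{m}\mZ_m$. The support of $\kappa$ generates the group, so on $[-\pi,\pi]\times\frac{2\pi}m\mZ_m$ the function $\sigma$ vanishes only at $0$. The qualitative properties and \eqref{eq:green} follow from this formula.

Near $0$ we have $\sigma(\zeta_1,0)=v\zeta_1^2/m^2+O(\zeta_1^4)$. Hence
\[
\frac1{\sigma(\zeta)}-\frac{m^2}{v}\cdot\frac{1_{\{\zeta_2=0\}}}{2(1-\cos\zeta_1)}=O(1).
\]
By Parseval's identity, $G(x)$ differs from $\frac mvG_1(x_1)$ by a function of bounded Euclidean norm. Here
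\[
G_1(a)=\frac{\ell^2-1}{12\ell}-\frac{a(\ell-a)}{2\ell},\qquad 0\le a\le\ell,
\]
is the solution of \eqref{eq:green} with sum zero on the cycle of length $\ell$. This gives \eqref{eq:G0}. Finally, $G_1(a-k_1)-G_1(a)+k_1f(a)$ is $O(1)$ everywhere, and is $O(1/\ell)$ outside a set of bounded size. This gives \eqref{eq:saw}.
\end{proof}

Exchanging $x$ and $y$ and using \eqref{eq:green}, we obtain for every probability vector $z$
\begin{equation}\label{eq:quad}
2\sum_k\kappa_k\sum_{x,y}z_xz_y\big(G(x-y-k)-G(x-y)\big)=-\Big(S_2(z)-\frac1n\Big).
\end{equation}

\subsection{From the decay rate to the error}

Write $I=S_2(\tau)$ and $D=D(\tau)$. Multiplication by $A^\top$ adds a number $h$ to the coordinate $\tau_i$ and changes nothing else. We have $h=\alpha(\tau_{i+k}-\tau_i)$ for a delivered message and $h=-\alpha\tau_i$ for a lost one. In both cases $|h|\le\alpha\|\tau\|_\infty$.

Let $\msum$ denote the sum over these moves, with weight $q\kappa_k$ for each delivery $(i,k)$ and weight $p$ for a loss at each $i$. For a continuous function $F$ on the simplex, Lemma~\ref{lm:invariance}(a) says that
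\begin{equation}\label{eq:stat}
\mE\msum\Delta F=0,\qquad \Delta F=F\Big(\frac{\tau+he_i}{1+h}\Big)-F(\tau).
\end{equation}
Direct calculation gives
\begin{gather}
\msum h=-\alpha p,\qquad \msum2h(\tau_i-I)=-\alpha qD,\qquad Q:=\msum h^2=\alpha^2(qD+pI),\label{eq:sums}\\
(1+h)^2\Delta I=2h(\tau_i-I)+h^2(1-I).\label{eq:DI}
\end{gather}
We measure the distance of $\tau$ from the uniform vector by $y=I-1/n+1/n^2$. It satisfies $1/n^2\le y\le I\le\|\tau\|_\infty\le\sqrt{2y}$.

\begin{lemma}\label{lm:back}
There is a constant $\theta\in(0,1/2]$ such that, uniformly in $b\in(0,1]$,
\[
\mE\big[\min(y,b)^\theta\,Q\big]\lesssim p\,\mE\big[\min(y,b)^\theta\,I\big].
\]
In particular, taking $b=1/n^2$, we have $\mE D\lesssim p\,\mE I$.
\end{lemma}

\begin{proof}
Choose $\Lambda>0$ with $\alpha(1+9/\Lambda)<1$, and let
\[
Y=\frac{e^{-\Lambda/n}-e^{-\Lambda I}}{\Lambda}+\frac1{n^2}.
\]
Then $e^{-\Lambda}y\le Y\le y$. For $a>0$ and real $x$, maximizing over $x$ shows that
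\[
1-e^{-x}-ax\le1-a+a\log a\le(a-1)^2.
\]
Take $x=\Lambda\,\Delta I$ and $a=(1+h)^2$, so that $|a-1|\le3|h|$. By \eqref{eq:DI},
\[
\Delta Y\le e^{-\Lambda I}\big(2h(\tau_i-I)+(1+9/\Lambda)h^2\big).
\]
Also $|\Delta Y|\le|\Delta I|\lesssim|h|\,\|\tau\|_\infty$. With \eqref{eq:sums} and the choice of $\Lambda$, we get constants $c,C>0$ such that
\begin{equation}\label{eq:drift}
\msum\Delta Y\le-cQ+CpI,\qquad \msum(\Delta Y)^2\le CYQ .
\end{equation}

Let $\varphi(x)=\int_0^x\min(t,b)^\theta dt$. The ratio $\varphi'(t)/\varphi'(Y)$ is at most $(t/Y)^\theta$ for $t\ge Y$, and at least $(t/Y)^\theta$ for $t\le Y$. Since $(1+x)^{1+\theta}\le(1+x)(1+\theta x)$ for $x\ge-1$, it follows that
\[
\Delta\varphi(Y)\le\varphi'(Y)\int_Y^{Y+\Delta Y}(t/Y)^\theta dt\le\varphi'(Y)\Big(\Delta Y+\theta\frac{(\Delta Y)^2}{Y}\Big).
\]
Fix $\theta\in(0,1/2]$ with $\theta C\le c/2$. Then \eqref{eq:stat} and \eqref{eq:drift} give $\frac c2\mE[\varphi'(Y)Q]\le Cp\,\mE[\varphi'(Y)I]$. As $\varphi'(Y)$ is comparable to $\min(y,b)^\theta$, this proves the lemma.
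\end{proof}

\begin{proposition}\label{prp:link}
We have $\displaystyle\lambda=-\alpha p-\frac{\alpha\eps}2\cdot\frac{1+R}{n}\big(1+O(\delta^{\theta/2})\big)$.
\end{proposition}

\begin{proof}
By \eqref{eq:DI}, $\Delta I=2h(\tau_i-I)+h^2+O(\|\tau\|_\infty h^2)$. Insert this in \eqref{eq:stat}, and use \eqref{eq:sums} together with $\alpha qD=Q/\alpha-\alpha pI$. The result is
\begin{equation}\label{eq:EQ}
\mE Q=\alpha\eps\,\mE I+O\big(\mE[\|\tau\|_\infty Q]\big).
\end{equation}
Lemma~\ref{lm:invariance}(b) with $\Phi=\log S_1$ gives
\[
\lambda=\mE\msum\log(1+h)=-\alpha p-\tfrac12\mE Q+O\big(\mE[\|\tau\|_\infty Q]\big).
\]
It remains to bound the error term. We have $\|\tau\|_\infty\lesssim y^\theta$, so Lemma~\ref{lm:back} with $b=1$ gives $\mE[\|\tau\|_\infty Q]\lesssim p\,\mE I^{1+\theta}$. By Lemmas~\ref{lm:nash} and~\ref{lm:back}, and because $I\ge1/n$,
\[
\mE I^3\le\mE\|\tau\|_\infty^3\lesssim n^{-3}+\mE D\lesssim\delta\,\mE I .
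\]
H\"older's inequality now gives $\mE I^{1+\theta}\le(\mE I)^{1-\theta/2}(\mE I^3)^{\theta/2}\lesssim\delta^{\theta/2}\mE I$. Finally, $\mE I=(1+R)/n$.
\end{proof}

\section{Proof of the formula for the decay rate}
\label{sec:decay}

\subsection{A Gaussian tilt}

Let $s\in[\eps/2,2\eps]$ be a parameter. All estimates below are uniform in $s$. Let $B$ be a centered Gaussian vector with covariance $sG(x-y)$, independent of $W$, and put
\[
\rho_i=\frac{W_ie^{B_i}}{\sum_xW_xe^{B_x}},\qquad J=S_2(\rho),\qquad K=S_3(\rho).
\]
For a node $i$ and a displacement $k$ in the support of $\kappa$, define
\begin{align*}
\xi&=B_{i+k}-B_i, & \omega_k&=\operatorname{Var}\xi=2s\big(G(0)-G(k)\big),\\
\eta&=e^\xi-1, & g(x)&=\operatorname{Cov}(B_x,\xi)=s\big(G(x-i-k)-G(x-i)\big).
\end{align*}
We suppress the dependence of $\xi$, $\eta$ and $g$ on $(i,k)$. By \eqref{eq:saw}, both $\omega_k$ and $\|g\|_\infty$ are $O(p)$.

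\begin{lemma}\label{lm:gauss}
The following hold for all $i$ and $k$.
\begin{enumerate}
\item[(a)] $\mE[\rho_ie^\xi]=\mE\big[\rho_i/\sum_x\rho_xe^{g(x)}\big]$.
\item[(b)] $\mE[\rho_i^2\eta^2]=(\omega_k+O(p^2))\,\mE\rho_i^2$.
\item[(c)] If $P$ is a polynomial of degree at most $5$ with nonnegative coefficients, then $\mE[\eta P(\rho)]$, $\mE[\eta^2P(\rho)]$ and $\mE[|\eta|^3P(\rho)]$ are all $O(p)\,\mE P(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Weighting the law of $B$ by $e^{a\xi-a^2\omega_k/2}$ shifts its mean by $ag$. Thus, for real $a$,
\begin{equation}\label{eq:shift}
\mE[e^{a\xi}P(\rho)]=e^{a^2\omega_k/2}\,\mE P(\rho^{(a)}),\qquad
\rho^{(a)}_j=\frac{\rho_je^{ag(j)}}{\sum_x\rho_xe^{ag(x)}}.
\end{equation}
Part (a) follows because $g(i)=-\omega_k/2$.

For (b), \eqref{eq:shift} gives $\mE[e^{a\xi}\rho_i^2]=\mE[\rho_i^2e^{\psi(a)}]$, where
\[
\psi(a)=a^2\omega_k/2+2ag(i)-2\log\sum_x\rho_xe^{ag(x)} .
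\]
On $[0,2]$ we have $\psi=O(p)$, $\psi'=O(p)$ and $\psi''=\omega_k+O(p^2)$. So $(e^\psi)''=\omega_k+O(p^2)$, and the same holds for $e^{\psi(2)}-2e^{\psi(1)}+e^{\psi(0)}$.

For (c), \eqref{eq:shift} shows that $\mE[e^{a\xi}P(\rho)]=(1+O(p))\,\mE P(\rho)$ for $0\le a\le4$. Expand $\eta$, $\eta^2$ and $\eta^4$ in powers of $e^\xi$; in each case the coefficients sum to zero. Then use $|\eta|^3\le\eta^2+\eta^4$.
\end{proof}

\subsection{The cubic term}

We will expand a logarithm to second order, so we need $K$ to be negligible compared with $J$. We first construct a test function from the algorithm without failures. Let $\cF_0$ and $\cB_0$ be the operators $\cF$ and $\cB$ for $p=0$.

\begin{lemma}\label{lm:V}
For every $T>0$ there is a cubic form $V$ with nonnegative coefficients such that $\cF_0V=V/T-S_3$ and
\begin{align}
V(z)&\lesssim T\,S_3(z)&&\text{for all } z\ge0,\label{eq:V1}\\
V(z)&\lesssim T\,(n^{-1}+T^{-1/3})\,S_2(z)&&\text{for all probability vectors } z.\label{eq:V2}
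\end{align}
\end{lemma}

\begin{proof}
Run the algorithm without failures in continuous time, each pair $(i,k)$ being used at rate $\kappa_k$. Let $N_t$ be the product of the matrices used up to time $t$. The process $N_tz$ has generator $\cF_0$. Hence the resolvent
\[
V(z)=\int_0^\infty e^{-t/T}\,\mE S_3(N_tz)\,dt
\]
is a cubic form with nonnegative coefficients, and $\cF_0V=V/T-S_3$.

Let $u^x=N_t^\top e_x$, so that $(N_tz)_x=\sum_ju^x_jz_j$. By H\"older's inequality,
\[
(N_tz)_x^3\le S_1(u^x)^2\sum_ju_j^xz_j^3,\qquad
(N_tz)_x^3\le\|u^x\|_\infty S_1(u^x)\sum_ju^x_jz_j^2 ,
\]
where the second bound is for probability vectors. The law of $u^x$ is that of $u^0$ translated by $x$. Summing over $x$ therefore gives
\begin{equation}\label{eq:dual}
\mE S_3(N_tz)\le S_3(z)\,\mE S_1(u^0)^3,\qquad
\mE S_3(N_tz)\le S_2(z)\,\mE\big[\|u^0\|_\infty S_1(u^0)^2\big].
\end{equation}
Reversing the order of the factors shows that $u^0$ has the law of $u(t)$, the chain with generator $\cB_0$ started at $e_0$.

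{\bf Claim.} \emph{We have $\sup_t\mE S_1(u(t))^3\lesssim1$ and $\int_0^\infty\mE[S_1(u(t))D(u(t))]\,dt\lesssim1$.}

A move replaces $a=u_i$ by $a+h$, where $h=\alpha(b-a)$ and $b=u_{i+k}$. Let $c_0=\alpha(1-\alpha)$ and $D'=\sum_{i,k}\kappa_k(a+b)(b-a)^2$. Since $\sum_i(b^j-a^j)=0$ for every $j$, we have $\cB_0S_1=0$ and $\cB_0S_2=-c_0D$. In the same way,
\begin{align*}
\cB_0S_3&=-c_0\sum_{i,k}\kappa_k(b-a)^2\big((2-\alpha)a+(1+\alpha)b\big)\le-c_0D',\\
\cB_0(S_1S_2)&=-c_0S_1D+\sum_{i,k}\kappa_kh^2(2a+h)\le-c_0S_1D+2D',\\
\cB_0(S_1^3)&=\sum_{i,k}\kappa_k(3S_1h^2+h^3)\le4S_1D .
\end{align*}
So $U=S_1^3+5c_0^{-1}S_1S_2+10c_0^{-2}S_3$ satisfies $\cB_0U\le-S_1D$. The coordinates of $u(t)$ stay in $[0,1]$ and $U(e_0)\lesssim1$, so Dynkin's formula proves the claim.

The claim and \eqref{eq:dual} give \eqref{eq:V1}. By Lemma~\ref{lm:nash}, H\"older's inequality and the claim,
\[
\mE\big[\|u(t)\|_\infty S_1(u(t))^2\big]\lesssim n^{-1}+\big(\mE[S_1(u(t))D(u(t))]\big)^{1/3}.
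\]
Average this against the probability density $e^{-t/T}/T$. Jensen's inequality and the claim bound the average by $O(n^{-1}+T^{-1/3})$, which proves \eqref{eq:V2}.
\end{proof}

\begin{lemma}\label{lm:K}
We have $\mE K\lesssim\delta^{1/3}\,\mE J$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lm:invariance}(a) to $F(W)=\mE[V(\rho)\mid W]$. For a probability vector $z$ and any $h\ge-\alpha$, expanding the numerator gives
\begin{equation}\label{eq:taylor}
\frac{V(z+he_j)}{(1+h)^3}-V(z)=h(\partial_jV-3V)+O\big(h^2(V+\partial_jV+\partial_j^2V)+|h|^3\partial_j^3V\big),
\end{equation}
with all terms on the right evaluated at $z$. Checking each monomial, we also have
\begin{equation}\label{eq:euler}
\sum_jz_j^b\,\partial_j^bV(z)\le6V(z),\qquad b=1,2,3,\quad z\ge0 .
\end{equation}

A loss at $i$ turns $\rho$ into the normalization of $\rho-\alpha\rho_ie_i$. By \eqref{eq:taylor} and \eqref{eq:euler}, losses contribute $O(p\,\mE V(\rho))$ to $\mE\,\cF F(W)$.

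A delivery from $i$ to $j=i+k$ turns $\rho$ into the normalization of
\[
\rho'+\alpha\rho_i\eta\,e_j,\qquad\text{where }\rho'=\rho+\alpha\rho_i(e_j-e_i).
\]
The differences $V(\rho')-V(\rho)$ contribute exactly $q\,\mE\,\cF_0V(\rho)$. For the rest we use \eqref{eq:taylor} with $z=\rho'$ and $h=\alpha\rho_i\eta$. Each product $\rho_i^a\partial_j^bV(\rho')$ that occurs is a polynomial in $\rho$ of degree at most $5$ with nonnegative coefficients, so Lemma~\ref{lm:gauss}(c) applies.

Put $\bar\rho_x=\rho_x+\sum_{k:\kappa_k>0}\rho_{x-k}$. Then $\rho'\le\bar\rho$ and $\rho_i\le\min(1,\bar\rho_j)$. The remaining contribution of the pair $(i,k)$ is therefore
\[
O(p)\,\mE\Big[\rho_iV(\bar\rho)+\sum_{b=1}^3\bar\rho_j^{\,b}\,\partial_j^bV(\bar\rho)\Big].
\]
By \eqref{eq:euler}, these add up to $O(p\,\mE V(\bar\rho))$. By \eqref{eq:V1}, $V(\rho)\le V(\bar\rho)\lesssim TK$. Altogether,
\[
0=q\,\mE\big[V(\rho)/T-K\big]+O(pT\,\mE K).
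\]
Take $T=c/p$ with a small constant $c$. Then $\mE K\lesssim\mE V(\rho)/T$, and \eqref{eq:V2} completes the proof.
\end{proof}

\subsection{Lower and upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
We apply Lemma~\ref{lm:invariance}(b) to $\Phi(w)=\mE\log\sum_xw_xe^{B_x}$. A delivery multiplies the sum $\sum_xW_xe^{B_x}$ by $1+\alpha\rho_i\eta$, and a loss multiplies it by $1-\alpha\rho_i$. Hence
\[
\lambda=q\sum_{i,k}\kappa_k\,\mE\log(1+\alpha\rho_i\eta)+p\sum_i\mE\log(1-\alpha\rho_i).
\]
For $h\ge-\alpha$ we have $\log(1+h)=h-h^2/2+O(|h|^3)$. By \eqref{eq:green}, $\sum_k\kappa_k\omega_k=s(1-1/n)$. So parts (b) and (c) of Lemma~\ref{lm:gauss}, together with Lemma~\ref{lm:K}, give
\begin{equation}\label{eq:lambda1}
\lambda+\alpha p=\alpha q\sum_{i,k}\kappa_k\,\mE[\rho_i\eta]-\frac{\alpha^2(s+p)}2\,\mE J+O\big(p\,\delta^{1/3}\,\mE J\big).
\end{equation}
The constant of the theorem comes from the first order term.

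{\bf Claim.} \emph{We have}
\[
\sum_{i,k}\kappa_k\,\mE[\rho_i\eta]=\frac s2\Big(\mE J-\frac1n\Big)-\frac{s^2}{24v}+O\big(p^2\,\mE\sqrt J+p^3\big).
\]

Write $\langle g\rangle=\sum_x\rho_xg(x)$. Lemma~\ref{lm:gauss}(a) and $\|g\|_\infty\lesssim p$ give
\[
\mE[\rho_i\eta]=\mE\Big[\rho_i\Big(-\langle g\rangle+\langle g\rangle^2-\tfrac12\langle g^2\rangle+O(p^3)\Big)\Big].
\]
By \eqref{eq:quad}, the linear part sums to
\[
-\sum_{i,k}\kappa_k\rho_i\langle g\rangle=\frac s2\Big(J-\frac1n\Big).
\]
In the quadratic part we use \eqref{eq:saw}. The functions $f$ and $r_k$ are bounded, and $\sum_x\rho_x|r_k(x-i)|\lesssim\sqrt J$ by the Cauchy--Schwarz inequality. Also $\sum_k\kappa_k(mk_1/v)^2=1/v$. Therefore
\[
\sum_{i,k}\kappa_k\rho_i\Big(\langle g\rangle^2-\tfrac12\langle g^2\rangle\Big)=\frac{s^2}{v}\,\Theta+O(p^2\sqrt J),
\]
where
\[
\Theta=\sum_{i,j,x}\rho_i\rho_j\rho_x\Big(f(j-i)f(x-i)-\tfrac12f(j-i)^2\Big).
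\]
Since $f$ is odd, symmetrizing over the three indices completes a square:
\[
\Theta=-\frac16\sum_{i,j,x}\rho_i\rho_j\rho_x\big(f(j-i)+f(x-j)+f(i-x)\big)^2 .
\]
Suppose that $i_1,j_1,x_1$ are distinct. The differences $j_1-i_1$, $x_1-j_1$ and $i_1-x_1$, reduced to $\{1,\dots,\ell-1\}$, then add up to $\ell$ or $2\ell$. So the sum in parentheses is $\pm1/2$. The other triples have total weight at most $3mJ$. Hence $\Theta=-1/24+O(J)$ for every $\rho$, which proves the claim.

Insert the claim in \eqref{eq:lambda1}. We use $p^2\sqrt J\le p^{3/2}J+p^{5/2}$ and $\alpha p=(1-\alpha)\eps$. Replacing $q$ by $1$ costs $O(p^2\mE J+p^3)$. We obtain
\begin{equation}\label{eq:lambda2}
\lambda+\alpha p=-\frac{\alpha s}2\Big(\frac1n+\frac s{12v}\Big)
+\Big(\frac{\alpha(1-\alpha)}2(s-\eps)+O(p\,\delta^{1/3})\Big)\mE J+O(p^{5/2}).
\end{equation}

The left hand side does not depend on $s$, and we are free to choose the sign of the term containing the unknown $\mE J$. Let $C_1$ be a large constant. For $s=\eps(1+C_1\delta^{1/3})$ that term is nonnegative, and dropping it gives a lower bound on $\lambda$. For $s=\eps(1-C_1\delta^{1/3})$ it is nonpositive, and dropping it gives an upper bound. Both values lie in $[\eps/2,2\eps]$ for small $\delta$. Since $p^{5/2}\lesssim\eps^2\delta^{1/3}$, both bounds have the stated form.
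\end{proof}

\section{Proof of the error bounds}
\label{sec:error}

Proposition~\ref{prp:link} and Theorem~\ref{thm:decay} evaluate the same rate. Comparing them gives
\begin{equation}\label{eq:long}
1+R=\Big(1+\frac{\eps n}{12v}\Big)\big(1+O(\delta^{\theta/2})\big).
\end{equation}
This determines $R$ unless $pn$ is very small. We treat that case directly.

\subsection{Short rings}

\begin{proposition}\label{prp:short}
If $pn$ is below a sufficiently small constant, then
\[
R=\frac{\eps n}{12v}\Big(1+O\big((pn+1/n)^\theta\big)\Big).
\]
\end{proposition}

\begin{proof}
Let $(G\tau)_i=\sum_xG(i-x)\tau_x$ and $F(\tau)=\sum_i\tau_i(G\tau)_i$. Then
\[
(1+h)^2\Delta F=2h\big((G\tau)_i-F\big)+h^2\big(G(0)-F\big).
\]
Put $H=\min(1,ny)^\theta$. As $\theta\le1/2$, we have $\|\tau\|_\infty\lesssim H$ and
\[
\sum_i|\tau_i-1/n|\le\min\big(2,\sqrt{nI-1}\big)\le2H .
\]
Since $G$ has sum zero, \eqref{eq:G0} gives $|F|\le\|G\tau\|_\infty\lesssim nH$. Thus
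\[
\Delta F=2h\big((G\tau)_i-F\big)+G(0)h^2+O(nHh^2).
\]
The first term sums to zero over the losses. Over the deliveries it sums to $-\alpha q(I-1/n)$, by \eqref{eq:quad}. So \eqref{eq:stat} and \eqref{eq:EQ} yield
\[
\alpha q\,\frac Rn=\alpha\eps\,G(0)\,\frac{1+R}n+O\big(n\,\mE[HQ]\big).
\]
By Lemma~\ref{lm:back} with $b=1/n$, and then by Jensen's inequality,
\[
n\,\mE[HQ]\lesssim p\,\mE[H\,nI]\le p\,(\mE H+R)\le p\big((R+1/n)^\theta+R\big).
\]
Using \eqref{eq:G0} once more, we arrive at
\[
q\,\frac Rn=\frac{\eps}{12v}+O\Big(p\big((R+1/n)^\theta+R\big)\Big).
\]
In particular $R\lesssim pn(1+R)$, so $R\lesssim pn$ when $pn$ is small. Substituting this into the error term proves the proposition.
\end{proof}

\subsection{Rings of any length}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
If $pn\ge\delta^{\theta/4}$, then \eqref{eq:long} gives $R=\frac{\eps n}{12v}(1+O(\delta^{\theta/4}))$. Otherwise Proposition~\ref{prp:short} applies, with relative error $O(\delta^{\theta^2/4})$. So the theorem holds with $\beta=\theta^2/4$.
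\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:arga}]
The error of ARGA follows from a standard second moment calculation, see \cite{FZ,FH}, which we repeat in our notation. Let $\tau$ now be the coefficient vector of ARGA, and $I=S_2(\tau)$. Its law is invariant under the transposed update. This moves the mass $\alpha\tau_j$ from a uniform node $j$ to $j-k$, where $k$ has law $\kappa$. The quadratic form $F$ of Proposition~\ref{prp:short} changes by
\[
2\alpha\tau_j\big((G\tau)_{j-k}-(G\tau)_j\big)+2\alpha^2\tau_j^2\big(G(0)-G(k)\big).
\]
Summing with \eqref{eq:quad} and \eqref{eq:green}, we get $\mE I-1/n=\alpha(1-1/n)\,\mE I$. Hence
\[
R_{\mathrm{ARGA}}=\frac{\alpha(n-1)}{(1-\alpha)n+\alpha}=\frac{\alpha}{1-\alpha}\big(1+O(1/n)\big),
\]
and Theorem~\ref{thm:error} gives the result.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have determined the leading term of the error of uncorrected push-sum on long rings with rare failures. On the cycle the mean square error is asymptotic to $p/12$, so adding nodes does not reduce it. For other fixed rules and transmitted fractions it is multiplied by $\alpha/((1-\alpha)v)$. The constant is the same for short and long rings because the three-point sum $\Theta$ equals $-1/24$, up to a small error, for every spread out probability vector.

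Several questions remain open. For a fixed $p$ we have not shown that $R/n$ converges, only that its limit points are close to each other when $p$ is small. The exponent $\beta$ produced by the proof is small and has not been optimized. Our constants depend on the width and on the communication rule, so square grids and rules of growing range are not covered.

The success of the Gaussian test function also suggests that, when $pn$ converges to a positive limit, $\tau$ converges in law to the normalized exponential of a Brownian bridge. A proof would give the whole limiting distribution of the final value on rings.

\end{document}
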